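\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sgn}{sgn}

\title{The Borda rule in social ranking without neutrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A social ranking solution turns a ranking of coalitions into a ranking of individuals. In a model where a coalition may be ranked several times, Suzuki, Moretti, and Ruell\'e characterize a Borda solution by five axioms: equi-size consistency, discrete continuity, neutrality, independence of perfunctory participation, and closeness to unanimity. We prove that neutrality can be dropped and that, at the same time, closeness to unanimity can be weakened to plain unanimity. We also determine all solutions satisfying only equi-size consistency and closeness to unanimity on rankings with at least seven classes, and all neutral ones on rankings with at least five. Finally, we forbid repeated coalitions. For $n$ individuals and $l$ classes with $4\le l<2^{n-4}$, our four axioms then force the Borda solution on every ranking of at most $\bigl(\frac34+\frac1{4(l-1)}\bigr)2^n-5l$ coalitions. This threshold is optimal up to an additive term $5l+1$, even under the five original axioms.
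\end{abstract}

\section{Introduction}

Researchers and players in team sports are often observed only through the results of the groups they belong to. The \textit{social ranking problem} \citep{Moretti2017} asks how to rank individuals when the data form a ranking of such groups. Social ranking solutions (SRSs) with an axiomatic foundation include the \textit{ceteris paribus} majority \citep{Haret2018}, the ordinal Banzhaf index \citep{Khani2019}, and the lexicographic excellence solution \citep{Bernardi2019}.

In voting theory, consistency under the merging of electorates is the key to the characterizations of the Borda rule \citep{Young1974,Nitzan1981} and of scoring rules \citep{Smith1973,Young1975,Pivato2013}. Related characterizations are known for bibliometric scores \citep{Marchant2009} and evaluative voting \citep{Mace2018}. Consistency was brought into social ranking by \citet{SuzukiHorita2024}, and variants of it are studied by \citet{SAM2026} and \citet{Suzuki2026}.

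The work closest to ours is that of \citet{SMR2026}. Their Borda solution $R^{B1}$ gives an individual $k-1$ points for each of their coalitions in the $k$-th class from the bottom. Their main result (Theorem~2 there) states that $R^{B1}$ is the only SRS satisfying equi-size consistency (ECON), discrete continuity (DCONT), neutrality (NT), independence of perfunctory participation (IPP), and closeness to unanimity (CU). The last axiom, inspired by \citet{Farkas1979}, is strong: it prescribes the Borda comparison of two individuals on every linear ranking in which they appear equally often. The proof also uses the fact that a coalition may be ranked any number of times, which is not allowed in the usual model of social ranking.

This paper strengthens that theorem in three ways. First, we remove NT and replace CU with \textit{unanimity} (UN), which applies only when one of the two individuals is unanimously supported. Theorem~\ref{thm:main} shows that ECON, DCONT, IPP, and UN characterize $R^{B1}$. In particular, the five original axioms are not independent, contrary to Proposition~6 of \citet{SMR2026}. Our four axioms are.

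Second, Theorem~\ref{thm:class} describes all SRSs that satisfy just ECON and CU when the number $l$ of classes is at least seven, and all neutral ones when $l\ge5$. Both bounds are sharp. With this we determine, for $n\ge3$ individuals and each $l\ge2$, exactly which subsets of the five original axioms characterize $R^{B1}$.

Third, we consider rankings in which no coalition is repeated. For $2\le l<2^{n-4}$, Theorem~\ref{thm:threshold} finds the size up to which the axioms force $R^{B1}$, with an additive error of at most $5l+1$. This size is about $2^n$ for $l\le3$ and about $\bigl(\frac34+\frac1{4(l-1)}\bigr)2^n$ for $l\ge4$. If there are infinitely many individuals, while coalitions and rankings are finite, the characterization holds without repetition and with no bound on the size (Corollary~\ref{cor:infinite}).

Section~\ref{sec:model} gives the model and the axioms. Section~\ref{sec:prelim} proves lemmas that apply both with and without repetition. Section~\ref{sec:main} contains the main results, Section~\ref{sec:discussion} discusses the bounds on $l$ in Theorem~\ref{thm:class}, and Section~\ref{sec:conclusion} concludes.

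\section{Model}
\label{sec:model}

\subsection{Basic model}

We use the model of \citet{SMR2026} in additive notation. Let $X$ be a finite set of $n\ge2$ individuals, let $\mathcal X=2^X$ be the set of coalitions, and let $[l]=\{1,\dots,l\}$. An \textit{array} with $l\ge 1$ classes is a list $u=(m_l,\dots,m_1)$ of multisets of coalitions. We identify it with a vector in $\mathbb N^{\mathcal X\times[l]}$, so arrays are added and compared ($\le$) coordinatewise. Class $1$ is the worst and class $l$ is the best. The \textit{size} of $u$ is $|u|=\sum_k|m_k|$. For $S\in\mathcal X$, the array consisting of one copy of $S$ in class $k$ is written $S_k$. Every array $u$ is a sum of $|u|$ such \textit{terms}.

A \textit{(coalitional) ranking} is an array with no empty class. It is \textit{linear} if each class has one element. Let $\mathcal R_l$ be the set of rankings with $l$ classes, and let $\mathcal R=\bigcup_{l\ge1}\mathcal R_l$.

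\begin{definition}
An \textit{SRS} $R$ assigns to each $r\in\mathcal R$ a reflexive and complete binary relation $R_r$ on $X$. Its asymmetric and symmetric parts are $P_r$ and $I_r$.
\end{definition}

For an array $u$ and $x\in X$, the \textit{Borda score} and the \textit{number of appearances} of $x$ are
\[
s_u(x)=\sum_{k\in[l]}(k-1)\sum_{S\ni x}m_k(S),\qquad p_u(x)=\sum_{k\in[l]}\sum_{S\ni x}m_k(S).
\]
The \textit{Borda solution} is defined by $xR^{B1}_ry\Leftrightarrow s_r(x)\ge s_r(y)$.

Let $\mathcal L_l^{x,y}$ be the set of linear $r\in\mathcal R_l$ with $p_r(x)=p_r(y)$. For a linear ranking $r$, the \textit{inversion number} $i_r(x)$ counts the pairs $j<k$ such that $x$ belongs to the coalition in class $j$ but not to the one in class $k$. Thus $i_r(x)=0$ says that $x$ is unanimously supported: all coalitions with $x$ lie above all coalitions without $x$. If $x$ appears in classes $k_1<\dots<k_p$, then
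\[
i_r(x)=\sum_{t=1}^p\bigl[(l-k_t)-(p-t)\bigr]=p(l-1)-\binom p2-s_r(x).
\]
Hence, as in Theorem~1 of \citet{SMR2026},
\begin{equation}\label{eq:inv}
i_r(y)-i_r(x)=s_r(x)-s_r(y)\qquad\text{for }r\in\mathcal L_l^{x,y}.
\end{equation}

Let $\mathcal D_l\subseteq\mathcal R_l$ be the set of rankings in which each coalition occurs at most once in total. These are the weak orders with $l$ classes on subsets of $\mathcal X$. This is the variable-domain model of \citet{SuzukiHorita2024} and \citet{SAM2026}, except that we continue to count the empty set as a coalition.

\subsection{Axioms}

The first five axioms are those of \citet{SMR2026}. Each is required for all $l$, all $r,r'\in\mathcal R_l$, and all $x,y\in X$.

\begin{definition}
An SRS $R$ satisfies
\begin{itemize}
\item \textit{ECON} if $xR_ry$ and $xR_{r'}y$ imply $xR_{r+r'}y$, while $xP_ry$ and $xR_{r'}y$ imply $xP_{r+r'}y$;
\item \textit{DCONT} if $xP_{r+S_k}y$ excludes $yP_{r+S_{k+1}}x$, for all $S\in\mathcal X$ and $k\in[l-1]$;
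\item \textit{IPP} if $R_r$ and $R_{r+S_1}$ agree on $\{x,y\}$ whenever $x\in S$ and $y\notin S$;
\item \textit{NT} if renaming the individuals in $r$ by a permutation of $X$ renames them in the same way in $R_r$;
\item \textit{CU} if $xR_ry\Leftrightarrow i_r(x)\le i_r(y)$ whenever $r\in\mathcal L_l^{x,y}$.
\end{itemize}
\end{definition}

\begin{definition}
An SRS $R$ satisfies \textit{unanimity} (UN) if, whenever $r\in\mathcal L_l^{x,y}$ and $i_r(x)=0$, we have $xR_ry$, and moreover $xP_ry$ if $i_r(y)>0$.
\end{definition}

CU implies UN. Unlike CU, the axiom UN places no restriction on the spacing of scores: it holds for every rule that adds up strictly increasing class scores.

\begin{example}
At $\{x\}_4+\{x\}_3+\{y\}_2+\{y\}_1$, both axioms put $x$ above $y$. At $\{x\}_4+\{y\}_3+\{y\}_2+\{x\}_1$, CU requires a tie, whereas UN requires nothing.
\end{example}

No axiom relates rankings with different numbers of classes, so we may speak of an SRS and its axioms \textit{on $\mathcal R_l$}. An SRS \textit{on $\mathcal D_l$} is defined only on $\mathcal D_l$. It satisfies an axiom if the condition holds whenever all rankings in it belong to $\mathcal D_l$.

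\section{Preliminary results on pairwise comparisons}
\label{sec:prelim}

Fix $l$ and distinct $x,y\in X$. Given an SRS, let $f(r)$ be $1$, $0$, or $-1$ according as $xP_ry$, $xI_ry$, or $yP_rx$. Put
\[
\Delta(u)=s_u(x)-s_u(y),\qquad \pi(u)=p_u(x)-p_u(y).
\]
A coalition has \textit{type A} if it contains $x$ but not $y$, \textit{type B} if it contains $y$ but not $x$, and \textit{type N} otherwise. The letters $A$, $B$, $N$, with or without primes, denote coalitions of these types. With $q=2^{n-2}$, there are $q$, $q$, and $2q$ of them, respectively.

ECON for the pairs $(x,y)$ and $(y,x)$ is equivalent to
\begin{equation}\label{eq:C}
f(u+w)=f(u)\qquad\text{whenever }f(w)\in\{0,f(u)\},
\end{equation}
for all rankings $u,w$. For any function with values in $\{1,0,-1\}$ satisfying \eqref{eq:C}, we use three consequences without further comment. A summand of value $0$ can be added or removed without changing the value. If a sum of two summands has value $0$, their values are negatives of each other. A sum of summands of nonnegative value has nonnegative value, positive if one of them does, and likewise with signs reversed.

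In the rest of this section, $R$ satisfies ECON, DCONT, IPP, and UN in one of two settings.
\begin{itemize}
\item[(M)] The domain is $\mathcal R_l$. Every array is called \textit{admissible}.
\item[(D)] The domain is $\mathcal D_l$ and $l<2^{n-4}$, so that $q\ge4l+4$. An array is called \textit{admissible} if it repeats no coalition and has at most $l+1$ coalitions of type N.
\end{itemize}

Three devices below are adapted from \citet{SMR2026}: padding with coalitions that contain both individuals, obtaining a tie from two opposite strict comparisons by DCONT, and lowering a coalition of type A together with one of type B. The task here is to make them work without NT, with UN in place of CU, and with a limited supply of coalitions.

\subsection{Extension to arrays}

\begin{lemma}\label{lem:ext}
There is a function $g$ from admissible arrays to $\{1,0,-1\}$ that equals $f$ on admissible rankings and has the following properties.
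\begin{enumerate}
\item[(a)] $g$ satisfies \eqref{eq:C} whenever $u+w$ is admissible.
\item[(b)] $g(u+S_k)\,g(u+S_{k+1})\ne-1$ whenever these two arrays are admissible.
\item[(c)] $g(0)=g(A_1)=g(B_1)=0$ for all $A$ and $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a linear ranking a \textit{frame} if all of its coalitions contain both $x$ and $y$. By UN, $f(e)=0$ for each frame $e$ in the domain. For admissible $u$, put $g(u)=f(u+e)$, where $e$ is any frame such that $u+e$ is in the domain.

In setting (D), $u$ leaves unused at least $q-l-1\ge3l$ coalitions containing both $x$ and $y$. So in both settings such an $e$ exists, and for any two choices $e,e'$ there is a frame $e''$ such that $u+e+e''$ and $u+e'+e''$ are in the domain. By ECON,
\[
f(u+e)=f(u+e+e'')=f(u+e'')=f(u+e'+e'')=f(u+e').
\]
Thus $g$ is well defined. If $u$ is a ranking, ECON gives $g(u)=f(u)$.

For (a), choose frames $e,e'$ with $u+w+e+e'$ in the domain. Then $g(u+w)=f((u+e)+(w+e'))$, and ECON applies. Part (b) is DCONT at the ranking $u+e$, where $e$ is a frame with $u+S_k+e$ in the domain. Part (c) follows from $f(e)=0$ and IPP.
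\end{proof}

\subsection{Agreement with the Borda score}

The next lemma supplies the ties that neutrality would otherwise provide.

\begin{lemma}\label{lem:basic}
For all $A,B,N$ and $k\in[l]$, we have $g(A_k+B_k)=g(N_k)=0$. For $k\in[l-1]$, we have
\[
g(A_{k+1}+B_k)=g(A_{k+1})=1,\qquad g(A_k+B_{k+1})=g(B_{k+1})=-1.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ext} gives $g(A_1+B_1)=0$. If $l=1$, then $N_1$ is a linear ranking at which UN requires a tie, and we are done. Let $l\ge2$. For $k\in[l-1]$, a \textit{$k$-filler} is an admissible array with exactly one coalition in each class other than $k$ and $k+1$, and none in those two, such that the coalitions above class $k+1$ contain both $x$ and $y$ and those below class $k$ contain neither.

Step~1: Types A and B. Let $h$ be any $k$-filler. By UN,
\begin{equation}\label{eq:un}
g(h+A_{k+1}+B_k)=1,\qquad g(h+A_k+B_{k+1})=-1.
\end{equation}
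Each of $h+A_k+B_k$ and $h+A_{k+1}+B_{k+1}$ can be reached from either array in \eqref{eq:un} by moving one coalition by one class. By Lemma~\ref{lem:ext}(b), both have value $0$. Consequently, $g(A_k+B_k)=0$ implies $g(h)=0$, which implies $g(A_{k+1}+B_{k+1})=0$. By induction, $g(A_k+B_k)=0$ for all $k$, and every filler has value $0$.

Removing $h$ from \eqref{eq:un} gives $g(A_{k+1}+B_k)=1$ and $g(A_k+B_{k+1})=-1$. If $g(B_k)\le0$, the first equality forces $g(A_{k+1})=1$, and then $g(A_{k+1}+B_{k+1})=0$ forces $g(B_{k+1})=-1$. Since $g(B_1)=0$, induction gives these two values for all $k\in[l-1]$.

Step~2: Type N. Choose $N'$ and $N''$ having the same intersection with $\{x,y\}$ as $N$, and choose a $k$-filler $h$. In setting (D), take $N,N',N''$ distinct and let $h$ avoid them. If two of these three coalitions are put in classes $k$ and $k+1$ of $h$, one in each, we get a ranking in $\mathcal L_l^{x,y}$ in which both inversion numbers vanish. By UN it has value $0$. As $g(h)=0$, it follows that
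\[
g(N_k)=-g(N'_{k+1})=g(N''_k)=-g(N_{k+1}).
\]
By Lemma~\ref{lem:ext}(b), $g(N_k)=g(N_{k+1})=0$.
\end{proof}

\begin{lemma}\label{lem:adm}
For every admissible array $u$, we have $g(u)=\sgn\Delta(u)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, we may assume that $u$ has no coalition of type N. The case $l=1$ then follows from Lemma~\ref{lem:ext}, so let $l\ge2$.

Step~1: Setting (M), or setting (D) with $|u|\le q-2$. We use induction on the height $\sum_k(k-1)|m_k|$. If no coalition of type A lies above class $1$, or none of type B does, the claim follows by adding up the terms of $u$, whose values are given by Lemmas~\ref{lem:ext} and~\ref{lem:basic}.

Otherwise, write $u=w+A_k+B_j$ with $j,k\ge2$. Choose $A',A'',B',B''$. In setting (D), take them distinct and unused by $u$, which is possible because $|u|\le q-2$. Let
\[
z=A'_{k-1}+B'_k+A''_j+B''_{j-1}.
\]
By Lemma~\ref{lem:basic}, raising $A'$ by one class turns $z$ into an array of value $1$, and lowering $A''$ by one class turns it into an array of value $-1$. Hence $g(z)=0$ by Lemma~\ref{lem:ext}(b). Put $u'=w+A'_{k-1}+B''_{j-1}$. Then
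\[
u+z=u'+(A_k+B'_k)+(A''_j+B_j),
\]
so $g(u)=g(u+z)=g(u')$. The array $u'$ has the same size and the same $\Delta$ as $u$, and smaller height. This completes the induction.

Step~2: Setting (D) in general. We use induction on $|u|$. By Step~1, assume $|u|\ge q-1>2l$. By symmetry, assume $\Delta(u)\ge0$. It suffices to write $u$ as a sum of two nonzero arrays with nonnegative $\Delta$. Each term contributes to $\Delta$ an integer in $J=[-(l-1),l-1]$. If $\Delta(u)\ge l-1$, split off one term with a positive contribution.

If $\Delta(u)<l-1$, we use a standard reordering argument for zero-sum sequences \citep[see][]{Lambert1987,Plagne2014}. List the terms one at a time, taking a positive contribution when the running sum is at most $0$ and a nonpositive one when it is positive. As long as this is possible, the running sum stays in $J$. Once it is impossible, the remaining terms move the sum monotonically to $\Delta(u)\in J$. So all running sums lie in $J$, which contains $2l-1$ integers. Two of the sums after $0,1,\dots,2l-1$ terms therefore coincide. The terms between them form a nonzero proper part of $u$ with $\Delta=0$, which we split off.
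\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Characterization}

\begin{theorem}\label{thm:main}
An SRS $R$ on $\mathcal R$ satisfies ECON, DCONT, IPP, and UN if and only if $R=R^{B1}$.
\end{theorem}

\begin{proof}
For $R^{B1}$ we have $f=\sgn\Delta$. The function $\Delta$ is additive, which gives ECON. It is integer valued and changes by at most $1$ when a coalition moves by one class, which gives DCONT. It ignores class $1$, which gives IPP. By \eqref{eq:inv}, CU holds, and hence so does UN. The converse is Lemma~\ref{lem:adm} in setting (M), applied to every $l$ and every pair.
\end{proof}

\subsection{Solutions satisfying ECON and CU}

We now keep only the two axioms that \citet{SMR2026} regard as fundamental. An \textit{ordered group} will mean an abelian group with a translation-invariant linear order. Such a group has no nonzero element of finite order.

\begin{theorem}\label{thm:class}
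Let $R$ be an SRS on $\mathcal R_l$.
\begin{enumerate}
\item[(i)] Let $l\ge7$. Then $R$ satisfies ECON and CU if and only if, for each pair of distinct $x,y$, there are an ordered group $\Gamma$ and $\alpha,\beta,\gamma_1,\dots,\gamma_l\in\Gamma$, with $\beta>0$ and $\sum_k\gamma_k=0$, such that for all $r=(m_l,\dots,m_1)\in\mathcal R_l$,
\begin{equation}\label{eq:rep}
f(r)=\sgn\Bigl(\pi(r)\,\alpha+\Delta(r)\,\beta+\sum_{k\in[l]}|m_k|\,\gamma_k\Bigr).
\end{equation}
\item[(ii)] Let $l\ge5$. Then $R$ satisfies ECON, CU, and NT if and only if there are an ordered group $\Gamma$ and $\alpha,\beta\in\Gamma$, with $\beta>0$, such that each $R_r$ ranks the individuals by the scores $p_r(x)\,\alpha+s_r(x)\,\beta$.
\end{enumerate}
\end{theorem}

Representing consistent rules in ordered groups is an idea of \citet{Pivato2013}. We prove the version needed here directly. Let $e^0=\sum_{k\in[l]}X_k$ be the linear ranking with the grand coalition in every class.

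\begin{lemma}\label{lem:group}
Let $l\ge4$, and let $R$ satisfy ECON and CU on $\mathcal R_l$. For each pair of distinct $x,y$, there are an ordered group $\Gamma$ and an additive map $\varphi:\mathbb Z^{\mathcal X\times[l]}\to\Gamma$ such that $f=\sgn\varphi$ on $\mathcal R_l$. Moreover, $\varphi(S_k)$ depends only on $k$ and the type of $S$.
\end{lemma}

\begin{proof}
By CU and \eqref{eq:inv}, $f$ vanishes at each linear ranking with $\pi=\Delta=0$. Every $S_k$ is a term of such a ranking. If $S$ has type N, put it in every class. Otherwise, fill four consecutive classes, including class $k$, in the pattern ABBA or BAAB, and put $X$ elsewhere. Adding these rankings gives a ranking $e^*$ with all coordinates positive and $f(e^*)=0$.

For $v\in\mathbb Z^{\mathcal X\times[l]}$, put $F(v)=f(v+Me^*)$ with $M$ a large integer. By ECON, $F$ does not depend on $M$, extends $f$, and satisfies \eqref{eq:C}. Since $F(0)=0$, we have $F(-v)=-F(v)$. Therefore $H=F^{-1}(0)$ is a subgroup, $F$ is constant on its cosets, and the cosets with $F=1$ are the positive elements of a translation-invariant linear order on $\Gamma=\mathbb Z^{\mathcal X\times[l]}/H$. Let $\varphi$ be the quotient map.

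Finally, let $S$ and $T$ have the same type. Replacing $S_k$ with $T_k$ in a linear ranking with $\pi=\Delta=0$ gives another such ranking. Both lie in $H$, so $\varphi(S_k)=\varphi(T_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
In both parts, the stated form makes $f$ the sign of an additive map that equals $\Delta(r)\beta$ on $\mathcal L_l^{x,y}$. This gives ECON and CU, and the rules in (ii) are clearly neutral.

Conversely, fix $x,y$ and take $\varphi$ from Lemma~\ref{lem:group}. Define $\gamma_k,a_k,b_k\in\Gamma$ by
\[
\varphi(N_k)=\gamma_k,\qquad\varphi(A_k)=\gamma_k+a_k,\qquad\varphi(B_k)=\gamma_k-b_k.
\]
Since $f(e^0)=0$, we have $\sum_k\gamma_k=0$. Call four distinct classes $j,j',k,k'$ with $j+j'=k+k'$ a \textit{quadruple}. Put a coalition of type A in classes $j,j'$, one of type B in classes $k,k'$, and $X$ elsewhere. CU requires a tie, and it does so again when the two types are exchanged. Hence
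\begin{equation}\label{eq:quad}
a_j+a_{j'}=b_k+b_{k'},\qquad b_j+b_{j'}=a_k+a_{k'}.
\end{equation}

Step~1: We show that $a_k=b_k$ for all $k$. In case (ii), the rankings $e^0+X_k$ and $e^0+\{x\}_k+\{y\}_k$ are invariant under exchanging $x$ and $y$, so NT makes them ties. This gives $\gamma_k=0$ and $a_k=b_k$.

In case (i), put $\delta_k=a_k-b_k$. Subtracting the equations in \eqref{eq:quad} shows that $\delta$ sums to zero over each quadruple. From five consecutive classes $k,\dots,k+4$ we get a quadruple by omitting any one of $k$, $k+2$, and $k+4$. Thus $\delta_k=\delta_{k+2}=\delta_{k+4}$ for $k\le l-4$. As $l\ge7$, the element $\delta_k$ depends only on the parity of $k$. The quadruple $1,7,3,5$ gives $4\delta_1=0$, and the quadruple $1,4,2,3$ gives $2\delta_1+2\delta_2=0$. So all $\delta_k$ vanish.

Step~2: We show that the $a_k$ are equally spaced. Let $d_j=a_{j+1}-a_j$. For $j+2\le k\le l-1$, the quadruple $j+1,k,j,k+1$ gives $d_j=d_k$. Thus $d_1=d_k$ for $k\ge3$ and, since $l\ge5$, also $d_2=d_4$. Hence $a_k=\alpha+(k-1)\beta$ with $\alpha=a_1$ and $\beta=d_1$. Applying CU to $B_1+A_2+\sum_{k\ge3}X_k$ gives $\beta>0$.

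Summing $\varphi$ over the terms of $r$ now yields \eqref{eq:rep}, which proves (i). In case (ii) all $\gamma_k$ vanish, and NT carries the formula, with the same $\Gamma,\alpha,\beta$, from $(x,y)$ to every other pair.
\end{proof}

\begin{corollary}\label{cor:nodcont}
Let $l\ge5$. An SRS on $\mathcal R_l$ satisfies ECON, NT, IPP, and CU if and only if it equals $R^{B1}$.
\end{corollary}

\begin{proof}
The solution $R^{B1}$ satisfies these axioms. Conversely, apply Theorem~\ref{thm:class}(ii). By IPP, $f(e^0+\{x\}_1)=f(e^0)=0$, so $\alpha=0$.
\end{proof}

\subsection{Rankings without repeated coalitions}

On $\mathcal D_l$, two rankings can be merged only if they share no coalition, so ECON says less about a ranking as it grows. Let
\[
\theta_2=\theta_3=1,\qquad \theta_l=\frac34+\frac1{4(l-1)}\quad\text{for }l\ge4.
\]

\begin{theorem}\label{thm:threshold}
Let $2\le l<2^{n-4}$.
\begin{enumerate}
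\item[(i)] If an SRS $R$ on $\mathcal D_l$ satisfies ECON, DCONT, IPP, and UN, then $R_r=R^{B1}_r$ for every $r\in\mathcal D_l$ with $|r|\le\theta_l2^n-5l$.
\item[(ii)] Some SRS $R$ on $\mathcal D_l$ satisfies ECON, DCONT, NT, IPP, and CU, and has $R_r\ne R^{B1}_r$ for some $r\in\mathcal D_l$ with $|r|\le\theta_l2^n+1$.
\end{enumerate}
\end{theorem}

We first extend Lemma~\ref{lem:adm} beyond admissible rankings. A coalition is \textit{unranked} in $r$ if it does not occur in $r$.

\begin{lemma}\label{lem:room}
In setting (D), a ranking $r\in\mathcal D_l$ satisfies $f(r)=\sgn\Delta(r)$ in each of the following cases.
\begin{enumerate}
\item[(a)] At least $l$ coalitions of type N are unranked.
\item[(b)] At least $l$ coalitions of type A and at least $l$ of type B are unranked.
\item[(c)] $l\ge2$, at least $l$ coalitions of type A are unranked, and $\Delta(r)\le-l(l-1)$.
\end{enumerate}
\end{lemma}

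\begin{proof}
Proof of (a) and (b): Build a ranking $e\in\mathcal D_l$ from unranked coalitions. In case (a), give each class one coalition of type N. In case (b), give each class one of type A and one of type B. Then $\Delta(e)=0$.

If $r$ has more than $l$ coalitions of type N, two of them share a class, so $r=r'+N_k$ for some ranking $r'$. Both $e$ and $e+N_k$ are admissible rankings, and both have value $0$ by Lemma~\ref{lem:adm}. Hence
\[
f(r)=f(r+e)=f(r'+(e+N_k))=f(r').
\]
Repeating this with the same $e$, we reach an admissible ranking without changing $f$ or $\Delta$. Lemma~\ref{lem:adm} then applies.

Proof of (c): By (a), we may assume that $r$ has more than $2q-l\ge2l$ coalitions of type N. Put $L=l(l-1)/2$. Let $v\in\mathcal D_l$ be a linear ranking of unranked coalitions of type A. Then $\Delta(v)=L$, and $f(v)=1$ by Lemma~\ref{lem:adm}. Choose a linear ranking $t\le r$. As $\Delta(t)\ge-L$, we have $\Delta(r-t)\le-L$, so the terms of type B in $r-t$ contribute at most $-L$ in total.

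Form $z\le r-t$ by taking $l$ terms of type N and then adding terms of type B, one at a time, until $\Delta(v+z)\le0$ for the first time. Then $\Delta(v+z)\ge-(l-2)$, and
\[
\Delta(r-z)=\Delta(r)+L-\Delta(v+z)\le-L+l-2<0.
\]
The ranking $v+z$ is admissible, so $f(v+z)\le0$. The array $r-z\ge t$ is a ranking covered by (a), so $f(r-z)=-1$. Adding the two gives $f(r+v)=-1$. Since $f(v)=1$, this forces $f(r)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Proof of (i): Suppose that $f\ne\sgn\Delta$ for some pair $x,y$, and let $r\in\mathcal D_l$ be a ranking of least size at which they differ. We show that $|r|>\theta_l2^n-5l$. Let $n_A,n_B,n_N$ count the coalitions of each type in $r$.

By Lemma~\ref{lem:room}(a), $n_N\ge2q-l+1$. By Lemma~\ref{lem:room}(b), after exchanging $x$ and $y$ if necessary, $n_B\ge q-l+1$. Class $1$ has at most one coalition of type B, since otherwise IPP would let us delete one, against minimality. So at least $q-l$ coalitions of type B lie above class $1$, and
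\[
\Delta(r)\le(l-1)n_A-(q-l).
\]
By Lemma~\ref{lem:room}(c), either $n_A\ge q-l+1$ or $\Delta(r)\ge1-l(l-1)$. In both cases $n_A\ge q/(l-1)-l-1$. Therefore
\[
|r|=n_A+n_B+n_N\ge3q+\frac q{l-1}-3l+1.
\]
As $q=2^n/4$, this proves the claim for $l\ne3$.

Let $l=3$, and suppose that $n_A\le q-10$. Let $d_k$ be the number of coalitions of type A in class $k$ minus the number of type B there. Then $d_2+d_3\le(q-10)-(q-3)=-7$, while Lemma~\ref{lem:room}(c) gives $d_2+2d_3=\Delta(r)\ge-5$. Thus $d_3\ge2$ and $d_2\le-9$. Having fixed a linear ranking $t\le r$, we can therefore find $z\le r-t$ consisting of terms $A_3$, $B_2$, $B'_2$ and three terms of type N. Let $A'$ be unranked in $r$. Then $z+A'_1$ is an admissible ranking with $\Delta=0$, and $r-z$ is a ranking covered by Lemma~\ref{lem:room}(a). By IPP and ECON,
\[
f(r)=f(r+A'_1)=f(r-z)=\sgn\Delta(r-z)=\sgn\Delta(r),
\]
a contradiction. So $n_A\ge q-9$, and $|r|\ge(q-9)+(q-2)+(2q-2)=2^n-13>2^n-5l$.

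Proof of (ii): In each of the two cases below, we change some strict comparisons of $R^{B1}$ into ties, by a rule that does not refer to the names of individuals and affects no linear ranking. Any such change preserves DCONT, NT, and CU. It remains to check ECON and IPP and to exhibit a changed comparison.

Case~1: $l\in\{2,3\}$. Declare all individuals tied when all $2^n$ coalitions are ranked and class $1$ is a singleton. Nothing can be added to such a ranking within $\mathcal D_l$, and it is neither a sum of two rankings nor of the form $r+S_1$ with $r$ a ranking. So it occurs in no instance of ECON or IPP. Now put $\{y\}$ alone in class $1$, put $X$ alone in class $2$ if $l=3$, and put all other coalitions in class $l$. This ranking has size $2^n$ and $\Delta=l-1>0$, but it is declared a tie.

Case~2: $l\ge4$. For each ordered pair $(x,y)$ of distinct individuals, let $E_{xy}$ be the set of $r\in\mathcal D_l$ such that
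\begin{enumerate}
\item every unranked coalition has type A,
\item class $1$ has no coalition of type B,
\item some class other than class $1$ is a singleton, and
\item $\Delta(r)>0$.
\end{enumerate}
Declare $x$ and $y$ tied on $E=E_{xy}\cup E_{yx}$, and compare them by $R^{B1}$ elsewhere. Rankings in $E$ have size at least $3q>l$, so none is linear.

For IPP, let $r$ and $r+S_1$ be in $\mathcal D_l$. If $S$ has type A, each of the four conditions holds for both rankings or for neither. If $S$ has type B, then $r$ fails the first condition and $r+S_1$ fails the second. In either case, both rankings or neither belong to $E_{xy}$. The same is true of $E_{yx}$ by symmetry, so IPP holds.

For ECON, let $r,r',r+r'\in\mathcal D_l$. The sum has no singleton class, so it is not in $E$. If neither summand is in $E$, all three comparisons are those of $R^{B1}$. Otherwise we may assume $r\in E_{xy}$. Then $r'$ consists of coalitions of type A, so $\Delta(r')>0$, and $r'\notin E$ because $|r'|\le q$. Hence $f(r)=0$ and $f(r')=f(r+r')=1$, as ECON requires.

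Finally, put all $q$ coalitions of type B in class $2$ and $\lfloor q/(l-1)\rfloor+1$ coalitions of type A in class $l$. Put one coalition of type N in each of the classes $3,\dots,l-1$, and all other coalitions of type N in class $1$. This ranking lies in $E_{xy}$, so a strict Borda comparison has become a tie. Its size is at most $3q+q/(l-1)+1=\theta_l2^n+1$.
\end{proof}

The size restriction disappears when the supply of individuals is unlimited, as it is in the model of \citet{Suzuki2026}.

\begin{corollary}\label{cor:infinite}
Let $X$ be infinite, and consider the domain of all weak orders on nonempty finite sets of finite coalitions. An SRS on this domain satisfies ECON, DCONT, IPP, and UN if and only if it equals $R^{B1}$.
\end{corollary}

\begin{proof}
The solution $R^{B1}$ satisfies the axioms as before. Conversely, fix a ranking $r$ with $l$ classes and distinct $x,y$. Choose a finite $X'\subseteq X$ that contains $x$, $y$, and all members of ranked coalitions, with $2^{|X'|-4}>|r|\ge l$. The restriction of the SRS to $X'$ is in setting (D). At least $2^{|X'|-1}-|r|\ge l$ subsets of $X'$ of type N are unranked, so Lemma~\ref{lem:room}(a) applies.
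\end{proof}

\subsection{Independence of the axioms}

We return to finite $X$ and the domain $\mathcal R$. To show that NT is independent of their other axioms, \citet[Proposition~6]{SMR2026} use an SRS denoted $R^{B1:\vartriangleright}$. When $l=2$ and $x$ precedes $y$ in a fixed order, it ties $x$ and $y$ unless the top class has a coalition containing $x$ but not $y$. It therefore ties them at $\{y\}_2+\{x\}_1$, where CU requires $y$ to be strictly better. So that SRS violates CU and does not conflict with Theorem~\ref{thm:main}. The logical relations are as follows.

\begin{proposition}\label{prop:indep}
\begin{enumerate}
\item[(i)] The four axioms of Theorem~\ref{thm:main} are logically independent.
\item[(ii)] Let $n\ge3$ and $l\ge2$. A subset of the axioms ECON, DCONT, NT, IPP, and CU characterizes $R^{B1}$ on $\mathcal R_l$ if and only if either it contains ECON, DCONT, IPP, and CU, or $l\ge5$ and it contains ECON, NT, IPP, and CU.
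\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency in (ii) follows from Lemma~\ref{lem:adm} and Corollary~\ref{cor:nodcont}. For necessity, consider the following SRSs on $\mathcal R_l$, each different from $R^{B1}$. The second and third are taken from \citet{SMR2026}.

\begin{itemize}
\item Tie everyone if $|m_l|\ge2$, and use $R^{B1}$ otherwise. The added ties affect no linear ranking and do not depend on class $1$, so DCONT, NT, IPP, and CU hold.
\item Rank by $s_r(x)+p_r(x)$. This satisfies ECON, DCONT, NT, and CU.
\item Always tie everyone. This satisfies ECON, DCONT, NT, and IPP.
\item For $l\ge3$, add $|m_l|-|m_{l-1}|$ to the Borda score of one fixed individual. The added quantity is additive, ignores class $1$, and vanishes on linear rankings. So ECON, IPP, and CU hold. The rule differs from $R^{B1}$ at $e^0+X_l$.
\item For $l\le4$, rank by total points, where the points a coalition gives to each member are as follows, from worst class to best: $(0,|S|)$ for a coalition $S$ if $l=2$; $(0,1,3)$ if $l=3$; and $(0,1,3,4)$ if $l=4$. ECON, NT, and IPP are clear. A ranking in $\mathcal L_l^{x,y}$ has equally many coalitions of types A and B. If it has at most one of each, CU holds because higher classes give more points. If it has two of each, then $l=4$, and CU follows from $4+3>1+0$, $4+1>3+0$, and $4+0=3+1$. The rule differs from $R^{B1}$ at $e^0+\{x\}_3+2\{y\}_2$ if $l\ge3$, and at $e^0+\{x,z\}_2+\{y\}_2$ if $l=2$, where $z$ is a third individual.
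\end{itemize}
The first three examples show that ECON, IPP, and CU are each needed. The fourth shows that DCONT and NT cannot both be omitted when $l\ge5$. The fifth shows that DCONT is needed when $l\le4$. This proves (ii).

For (i), use each of the first four examples on $\mathcal R_3$, and use $R^{B1}$ on all other rankings. Each resulting SRS satisfies three of the four axioms and differs from $R^{B1}$. By Theorem~\ref{thm:main}, they violate ECON, IPP, UN, and DCONT, respectively.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\citet{SMR2026} discuss the rules that give $\alpha+(k-1)\beta$ points for class $k$, with real $\alpha$ and $\beta>0$, and observe that they need not agree with $R^{B1}$. For $l\ge5$, Theorem~\ref{thm:class}(ii) axiomatizes this family, enlarged by letting $\alpha$ and $\beta$ lie in an ordered group. The enlargement covers, for instance, the rule that compares Borda scores first and breaks ties by the number of appearances. The bound $l\ge5$ cannot be lowered. The rule with points $(0,1,3,4)$ satisfies ECON, CU, NT, and IPP, so if it belonged to the family it would have $\alpha=0$ and equal $R^{B1}$.

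The bound $l\ge7$ in Theorem~\ref{thm:class}(i) cannot be lowered either. Let $l=6$ and fix one pair $x,y$. Let $\omega(r)$ be the number of terms of type A or B in even classes minus the number in odd classes. Compare this pair by $\sgn(7\Delta+\omega)$, and all other pairs by $R^{B1}$. ECON holds by additivity. On $\mathcal L_6^{x,y}$ we have $|\omega|<7$, so CU holds when $\Delta\ne0$. If $\Delta=0$, the number of terms of type A or B is not two, as they would occupy different classes, and not six, as $1+\dots+6$ is odd. If it is four, their classes have an even sum, so exactly two of these classes are odd. Hence $\omega=0$ whenever $\Delta=0$, and CU holds. However, $e^0+2X_1$ is a tie and $e^0+\{x\}_1+\{y\}_1$ is not, although the two rankings have the same $\pi$, the same $\Delta$, and the same class sizes. So \eqref{eq:rep} fails.

\section{Conclusion}
\label{sec:conclusion}

When coalitions may be repeated, ECON, DCONT, IPP, and UN determine the Borda solution. Both the equal treatment of individuals and the equal spacing of scores are consequences of these four axioms. When coalitions may not be repeated and $2\le l<2^{n-4}$, the same axioms determine it on rankings of up to $\theta_l2^n-5l$ coalitions, and restoring NT and CU cannot extend this to $\theta_l2^n+1$.

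Two questions about rankings without repetition are left open. We have not treated $l\ge2^{n-4}$. Also, an SRS need not be transitive, and our example for $l\ge4$ in Theorem~\ref{thm:threshold}(ii) is defined pair by pair. We do not know whether requiring transitivity raises the threshold.

\end{document}
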